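\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\sz}{\operatorname{sz}}

\title{Integrating Log-Concave Graphical Models over Sparse Packing Polytopes in Deterministic Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic fully polynomial time approximation scheme (FPTAS) for the integral of a log-concave graphical model over a down-closed convex subset of the unit cube. The potentials and the constraints are supported on a hypergraph of bounded degree and bounded edge size. We require that the logarithms of the potentials, and the normalized convex nondecreasing functions defining the constraints, have Lipschitz constants bounded by an arbitrary fixed number. The interactions need not be weak, smooth or strongly convex. In particular, we obtain an FPTAS for the volume of every packing polytope $\{x\ge 0: Ax\le b\}$, $A\ge0$, with a bounded number of nonzero entries in each row and column. The same holds for its number of integer points, provided every capacity exceeds the coefficients in its row by a large enough constant factor. Earlier deterministic schemes for sparse polytopes truncated them to a small neighborhood of an inscribed cube. Our algorithm represents a Markov chain which contracts in the Euclidean norm by commuting matrices, and compresses these matrices to polynomial size.
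\end{abstract}

\section{Introduction}

This paper concerns the deterministic approximation of integrals $\int_\KK f(x)\,dx$, where $\KK\subset\R^n$ is convex, $f$ is log-concave, and both are built from pieces that involve few variables each. Exact computation is \#P-hard already for the volume of a polytope \cite{DF}. With randomness, Markov Chain Monte Carlo (MCMC) approximates volumes and log-concave integrals in polynomial time \cite{DFK,LV}. No deterministic algorithm can match this when $\KK$ is given by a membership oracle \cite{BF}. That lower bound does not apply to explicit inputs, but the polynomial time deterministic estimates available for general polytopes lose exponential factors \cite{BRu}.

For discrete counting problems, deterministic schemes have come from correlation decay \cite{Weitz,BG} and from polynomial interpolation \cite{Bar16,PR}. Gamarnik and Smedira brought the first method to continuous problems. In \cite{GS24} they gave a quasi-polynomial algorithm for integrating a product of edge potentials over a cube, when each potential is close to a constant. They posed the broader challenge of finding deterministic counterparts to MCMC integration. Barvinok \cite{Bar24,Bar26} obtained quasi-polynomial algorithms for potentials whose logarithms have small Lipschitz constants.

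The situation for volumes is similar. The algorithm of \cite{GS23} applies to the fractional independent set polytope of a graph of degree $\Delta$, after every coordinate is truncated at $\frac12+O(\Delta^{-2})$. Bencs and Regts \cite{BRe} reached $\frac12+O(\Delta^{-1})$ in polynomial time. Guo and N \cite{GN} treated truncated fractional matching polytopes of graphs and hypergraphs, and asked whether the truncation can be removed. In all of these works the measure is a small perturbation of a product measure. The randomized algorithms succeed for a different reason, namely convexity.

We show that, for sparse instances with packing constraints, convexity is also enough for a deterministic polynomial time algorithm. We allow any log-concave product of potentials on a hypergraph of bounded degree and edge size, provided their logarithms have bounded Lipschitz constants. The bound is an arbitrary fixed number. We also allow hard constraints $g_e(x_e)\le1$, with $g_e$ convex, nondecreasing, Lipschitz and zero at the origin. Taking $f=1$ gives an FPTAS for the volume of every packing polytope with bounded row and column sparsity, with no truncation and no condition on the sizes of the coefficients. This answers the question of \cite{GN} for hypergraphs of every fixed degree and rank. We can also count the integer points of such a polytope once its capacities are a large constant times its coefficients. The number of constraints may be proportional to $n$, whereas the knapsack algorithms of \cite{GKM} need it to be constant.

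The main difficulty is that convexity bounds influences in the Euclidean norm. Correlation decay arguments, and the recent methods of \cite{FGWWY,CFGZZ,YZ}, rest on bounds of $\ell_1$ type or on zero-freeness. On a graph of exponential growth a Euclidean bound does not give an $\ell_1$ bound. We therefore use a different form of decay. We represent the bits produced by a Markov chain as commuting matrices, in a basis indexed by sets of update steps. We prove that the relevant vectors have exponentially little weight on sets that are large or spread out. Keeping only subsets of connected sets of logarithmic size leaves matrices of polynomial dimension. A second, independent argument turns the integral exactly into a partition function to which this algorithm applies. It replaces the constraints by penalties, and then averages away the resulting error until the remainder is too small to disturb convexity.

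Several ingredients are borrowed. Encoding a distribution by controlled rotations is standard in quantum computing \cite{GR}, and truncation by weight is used to simulate noisy quantum circuits \cite{AGLLV}. Our weighted estimates follow the idea of Combes and Thomas \cite{CT}. The auxiliary field in Section \ref{continuous} is a version of the Gaussian field of \cite{BB,LST}, built from sums of signs in the spirit of \cite{SG}. We also use sparse grids \cite{Smolyak}, and we combine block averaging with cluster expansions as in \cite{OP}.

The exponent in our running time depends on the sparsity and on the Lipschitz bound, and it is very large. Our theorem does not contain that of \cite{GS24}, which assumes no concavity. Polytopes with coefficients of both signs, or with dense constraints, are not covered.

The paper is organized as follows. Section \ref{model} states the results, including a theorem about a discrete model. Section \ref{prelim} introduces the Markov chain and its matrices, Section \ref{decay} proves the decay estimate, and Section \ref{algorithm} derives the algorithm for the discrete model. Section \ref{continuous} reduces the integral to that model.

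\section{Model and the results}\label{model}

Let $(V,E)$ be a hypergraph on $n$ vertices, with repeated edges allowed. Every edge has at most $r$ vertices and every vertex lies in at most $\Delta$ edges. Each edge carries functions $\Phi_e>0$ and $g_e$ on $[0,1]^e$. We put
\[
f(x)=\prod_{e\in E}\Phi_e(x_e),\qquad \KK=\{x\in[0,1]^V: g_e(x_e)\le 1\text{ for all }e\},\qquad \II=\int_\KK f\,d\lambda .
\]
Lipschitz constants refer to the maximum norm. For a constant $L\ge1$ we assume the following.
\begin{itemize}
\item[(A1)] The function $f$ is log-concave. Each $\log\Phi_e$ is $L$-Lipschitz and is normalized to vanish at $0$.
\item[(A2)] Each $g_e$ is convex, nondecreasing in every coordinate and $L$-Lipschitz, and $g_e(0)=0$.
\item[(A3)] The measure is $\lambda=\bigotimes_v\lambda_v$. Each $\lambda_v$ either is Lebesgue measure on $[0,1]$, or gives mass $1/t_v$ to every multiple of $1/t_v$ in $[0,1]$, for a rational $t_v\ge t_*$.
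\end{itemize}
We assume that, at rational points, we can evaluate $\log\Phi_e$ and $g_e$ to any precision and test $g_e\le1$ in polynomial time. The choice $g_e=0$ gives the whole cube.

\begin{theorem}[Main Result]\label{main}
Fix $r,\Delta,L$. There is a constant $t_*$ and a deterministic algorithm which, given $\varepsilon\in(0,1)$ and an instance satisfying (A1)--(A3), returns $\tilde\II$ with $|\tilde\II/\II-1|\le\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{corollary}\label{packing}
Fix $r,\Delta$. Let $P=\{x\ge0:Ax\le b\}$ with rational $A\ge0$ and $b>0$. Suppose $A$ has at most $r$ nonzero entries in each row, and between $1$ and $\Delta$ in each column. Then the volume of $P$ has an FPTAS. So does the number of integer points of $P$, provided $b_e\ge t_*A_{ev}$ for all $e,v$, where $t_*=t_*(r,\Delta)$.
\end{corollary}

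\begin{proof}
Let $t_v=\min\{b_e/A_{ev}:A_{ev}>0\}$ and $g_e(x)=\sum_vA_{ev}t_vx_v/b_e$. Then (A2) holds with $L=r$. Each quantity equals $\II\prod_vt_v$, with $f=1$ and the corresponding choice in (A3).
\end{proof}

Some condition on the capacities is necessary. Independent sets in graphs of degree $6$ are the integer points of a sparse packing polytope, and they cannot be approximately counted in polynomial time unless $NP=RP$ \cite{Sly}.

We next describe the discrete model. Consider a graph on $V$ of maximum degree at most $D$. In the application, two vertices are adjacent if they share an edge of $E$, and $D=r\Delta$. The letter $S$ always denotes a nonempty connected set of vertices. At most $(eD)^s$ such sets of size $s$ contain a given vertex \cite{BCKL}. We put $\gamma=1/(100D)$, so that $\sum_{S\ni v}(32\gamma)^{|S|}$ is bounded by an absolute constant.

An \emph{interaction} is a sum $G=\sum_SG_S$ in which $G_S$ depends only on the coordinates in $S$. It is \emph{effective} if, on the finite set of configurations under consideration, $G_S$ can be evaluated to within $\varepsilon$ in time polynomial in the input size, $2^{|S|}$ and $1/\varepsilon$.

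\begin{theorem}[Discrete Model]\label{discrete}
Fix $D,B,\alpha>0$ and $\rho<1$. Let $G$ be a real interaction on $\R^V$ such that
\begin{itemize}
\item[(G1)] $|G_S(0)|\le B\gamma^{2|S|}$, and $G_S$ extends holomorphically to the strip $\max_v|\operatorname{Im}y_v|<\alpha$, where $|\partial_vG_S|\le B\gamma^{2|S|}$ for all $v$;
\item[(G2)] the operator norm of $\nabla^2G(y)$ is at most $\rho$ for all $y\in\R^V$.
\end{itemize}
Let $Y_v=N^{-1/2}\sum_{i=1}^Ns_{v,i}$, with independent uniform signs $s_{v,i}$. There is $N_0(D,B,\alpha,\rho)$ such that, for every fixed $N\ge N_0$ and effective $G$, the quantity $\E e^{G(Y)}$ has an FPTAS.
\end{theorem}

\section{Preliminary Results}\label{prelim}

Sections \ref{prelim}--\ref{algorithm} prove Theorem \ref{discrete}. We may assume that the graph is connected. Put $\eta=N^{-1/2}$. Unless we say otherwise, $C$ and the constants in $O(\cdot)$ depend on $D,B,\alpha,\rho$ but not on $N$, and $N$ is large in terms of them. We often use that a matrix whose absolute row and column sums are at most $c$ has norm at most $c$.

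Let $\pi$ be the law on the $nN$ signs proportional to $e^{G(Y)}$. We record a systematic scan for $\pi$ on the \emph{nodes} $k=(t,v)$, where $1\le t\le T$ and $N$ divides $T$. Nodes are ordered lexicographically, and $t$ is the \emph{time} of $k$. Layer $i$ consists of the times $(i-1)N<t\le iN$. Each node has a sign $s_k$. In the first layer, each sign is either constant or an independent uniform sign.

For $t>N$, the \emph{parents} of $k=(t,v)$ are the nodes $j$ with $(t-N,v)<j<k$, and $k$ is their \emph{child}. Let $y^k_u$ be $\eta$ times the sum of the signs of the parents at vertex $u$. Given all earlier signs, $s_k$ has mean $\sin\theta_k$, where
\[
\theta_k=\Theta_v(y^k),\qquad \Theta_v=\arcsin\tanh\beta_v,\qquad \beta_v(y)=\tfrac12\bigl(G(y+\eta e_v)-G(y-\eta e_v)\bigr).
\]
Thus $s_k$ is the heat-bath replacement of $s_{(t-N,v)}$, and the layers form a Markov chain with stationary law $\pi$.

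For a sum $F=\sum_{S\ni v}F_S$, consider $\sum_S\gamma^{-|S|}\|F_S\|_\infty$, with suprema over the strip. This norm is submultiplicative if products are grouped by the union of their supports. By (G1), $\beta_v$ has norm $O(\eta)$. The power series of $\arcsin\tanh$ therefore gives $\Theta_v=\sum_{S\ni v}\Theta_{v,S}$ with
\begin{equation}\label{theta}
\|\Theta_{v,S}\|_\infty\le C\eta\gamma^{|S|},\qquad \|\Theta_{v,S}-\beta_{v,S}\|_\infty\le C\eta^3\gamma^{|S|}.
\end{equation}
For any vertex set $V'$ we have $\sum_{S\subset V'}\Theta_{v,S}=\arcsin\tanh\sum_{S\subset V'}\beta_{v,S}$. Hence $\Theta_v$ is effective, by M\"obius inversion.

Suppose $j$ is a parent of $k$, and their vertices $u$ and $v$ are at distance $d_{kj}$. Define
\[
\mu_{kj}=\eta\,\partial_u\Theta_v(y^k),\qquad m_{kj}=\eta^2\sum_{S\ni u,v}(4\gamma)^{|S|}.
\]
Both are zero for other pairs. Cauchy's estimate gives $|\mu_{kj}|\le Cm_{kj}$. A node has at most $N$ parents and $N$ children at each vertex. Hence the matrix $(4^{d_{kj}}m_{kj})$ has row and column sums at most $C$.

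\begin{lemma}\label{jacobian}
For every assignment of the signs, the matrix $(\mu_{kj})$ has norm at most $\rho+C\eta$.
\end{lemma}

\begin{proof}
Let $y(t)$ be $\eta$ times the vector of sums of the signs at times $t-N,\dots,t-1$. For $k=(t,v)$ we have $\|y^k-y(t)\|_\infty\le2\eta$. By (G1), \eqref{theta} and Cauchy's estimate, $\mu_{kj}=N^{-1}\partial_u\partial_vG(y(t))+O(\eta m_{kj})$. The errors form a matrix of norm $O(\eta)$.

In the main term, replace the parents of $k$ by all nodes of times $t-N,\dots,t-1$. This affects only the times $t-N$ and $t$, so it changes the norm by $O(1/N)$. The resulting matrix is an average of $N$ matrices, one for each time lag. Each is a time shift followed by a block diagonal matrix with blocks $\nabla^2G(y(t))$. Now apply (G2).
\end{proof}

We now replace signs by matrices. Let $\HH$ be the complex Hilbert space with orthonormal basis $e_A$, indexed by sets $A$ of nodes, and let $\Omega=e_\emptyset$. It is a tensor product with one two-dimensional factor, or qubit, per node. Define
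\[
X_ke_A=e_{A\triangle\{k\}},\quad \nn_ke_A=1(k\in A)e_A,\quad Z_k=I-2\nn_k,\quad J_k=X_kZ_k,\quad \bb_k=X_k\nn_k .
\]
In the first layer, let $\sigma_k=\pm I$ for a constant sign, and let $\sigma_k=X_k$ and $\theta_k=0$ for a uniform sign. For later nodes let
\begin{equation}\label{sigma}
\sigma_k=\cos\theta_k\,X_k+\sin\theta_k\,Z_k=X_ke^{\theta_kJ_k}.
\end{equation}
Here and below, a function of the signs is evaluated at the operators $\sigma_l$. By induction, the $\sigma_k$ are commuting self-adjoint involutions, and $\sigma_k$ acts only on the qubits up to $k$. If $F$ depends on the signs before $k$, then $\langle\Omega,F\sigma_k\Omega\rangle=\langle\Omega,F\sin\theta_k\,\Omega\rangle$. Consequently, for every function $F$,
\begin{equation}\label{law}
\langle\Omega,F(\sigma)\Omega\rangle=\E F(s).
\end{equation}
For a set $U$ of nodes, let $\HH_U$ be the space of vectors $F(\sigma)\Omega$ with $F$ depending only on the signs in $U$.

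Let $\VV_l$ be the isometry $\psi\mapsto(\frac{I+\sigma_l}2\psi,\frac{I-\sigma_l}2\psi)$, applied to each component of a tuple of vectors. A function of the signs at $l_1,\dots,l_m$ satisfies
\begin{equation}\label{dilation}
F(\sigma)=\VV_{l_1}^*\cdots\VV_{l_m}^*\operatorname{diag}(F)\,\VV_{l_m}\cdots\VV_{l_1},
\end{equation}
where $\operatorname{diag}(F)$ multiplies the $2^m$ components by the values of $F$.

We will also use \emph{modified systems}. In these, one operator $\sigma_j$ is replaced by a scalar $\tau\in[-1,1]$, and the later operators are defined by the same rules.

\begin{lemma}\label{commutator}
Suppose $Q$ acts only on qubit $l$ and $\|Q\|\le1$. If the time of $k$ exceeds that of $l$ by at most $N$, then $\|[Q,\mu_{kj}]\|\le C\eta m_{kj}$. This also holds in a modified system.
\end{lemma}

\begin{proof}
Let $F$ be a function of $y_S$, holomorphic and bounded by $1$ on the strip of width $\alpha/2$. We first show that, for commuting self-adjoint $y_u$,
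\begin{equation}\label{oplip}
\|[Q,F(y)]\|\le C4^{|S|}\max_u\|[Q,y_u]\|.
\end{equation}
Let $c=\alpha/4$ and $\varphi(x)=e^{-|x|/c}/(2c)$. Then $F=F^\sharp*\varphi^{\otimes S}$, where $F^\sharp=\prod_{u\in S}(1-c^2\partial_u^2)F$. Cauchy's estimate gives $|F^\sharp|\le2^{|S|}$ on $\R^S$. So $F(y)$ has the form \eqref{dilation}, with $F^\sharp$ in the middle and the isometries $\psi\mapsto\sqrt{\varphi}(\cdot-y_u)\psi$ into $L^2(\R;\HH)$. We have $\|[Q,e^{i\xi y_u}]\|\le|\xi|\,\|[Q,y_u]\|$. By Plancherel's theorem, the commutator of $Q$ with such an isometry has norm at most $\|(\sqrt\varphi)'\|_2\|[Q,y_u]\|$. The same holds for its adjoint. Summing over the $2|S|$ factors proves \eqref{oplip}.

Let $t_l$ be the time of $l$, and let $c_t$ be the largest value of $\|[Q,\sigma_k]\|$ over nodes $k\ne l$ of time $t$. Then $c_t=0$ for $t<t_l$. For $k$ of time $t$,
\[
\|[Q,y^k_u]\|\le\eta\Bigl(2+\sum_{t'=t_l}^tc_{t'}\Bigr).
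\]
For $k>l$ outside the first layer, \eqref{sigma} gives $\|[Q,\sigma_k]\|\le\|[Q,\theta_k]\|$. For all other $k\ne l$ the commutator is zero. Thus \eqref{theta} and \eqref{oplip} give $c_t\le\frac CN(2+\sum_{t'=t_l}^tc_{t'})$. The discrete Gr\"onwall inequality yields $c_t=O(1/N)$ for $t\le t_l+N$. Hence $\|[Q,y_u^k]\|=O(\eta)$. Apply \eqref{oplip} to each term of $\mu_{kj}$.
\end{proof}

\section{Correlation Decay}\label{decay}

Join $(t,v)$ to $(t\pm1,v)$, and to $(t,u)$ when $u$ is adjacent to $v$. Fix a root node $o$. Let $\sz(A)$ be the least size of a connected set of nodes containing $A\cup\{o\}$. This function is monotone and subadditive. We will show that vectors in $\HH_U$ are concentrated on sets $A$ with $\sz(A)=O(\sz(U))$. Put $\rho'=(1+\rho)/2$ and $\ell=\lceil2/(1-\rho')\rceil$.

\subsection{Weighted Norms}

Fix a set $U$ of nodes, a number $a\ge0$, and activities $p_l\in[0,a]$. For a set $R$ of nodes, define the diagonal operators
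\[
\omega_R(A)=\sum_{A'\subset A\setminus R}e^{a\sz(A'\cup R\cup U)}\prod_{l\in A'}p_l,\qquad \Lambda_R=\omega_R^{1/2}.
\]
They commute with every operator on the qubits in $R$. We write $\Lambda_k$ for $\Lambda_{\{k\}}$. If $R'$ is connected and meets $R$, then
\begin{equation}\label{ratio}
e^{-a|R'|}\le\omega_{R\cup R'}/\omega_R\le e^{a|R'|}.
\end{equation}
Indeed, adding $R'$ raises $\sz$ by at most $|R'|$, and summing over $A'\cap R'$ contributes at most $(1+a)^{|R'|}$.

We take $a$ so small that $e^{2a(N+1+d)}\le1+\eta2^d$ for all $d\ge0$. Apply \eqref{ratio} to a shortest path from a parent $j$ to its child $k$. For $\Gamma=\Lambda_j\Lambda_k^{-1}$ and every operator $Q$, this gives
\begin{equation}\label{reroot}
\|\Gamma-I\|\le\eta2^{d_{kj}},\qquad \|\Gamma Q\Gamma^{-1}-Q\|\le\eta2^{d_{kj}}\|Q\|.
\end{equation}

\begin{lemma}\label{tilt}
Let $a$ be small enough in terms of $N$ and $\ell$. Suppose the activities vanish on all layers up to $i_0$. If $k$ lies in a layer up to $i_0+2\ell+1$, then conjugation by $\Lambda_k$ changes $\sigma_k$ and $\theta_k$ by at most $\eta$ in norm, and changes $\mu_{kj}$ by at most $C\eta m_{kj}$. This also holds in a modified system.
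\end{lemma}

\begin{proof}
Let $q_k=\max_{R\ni k}\|\Lambda_R\sigma_k\Lambda_R^{-1}-\sigma_k\|$. It vanishes in the first layer. It also vanishes up to time $i_0N$, because $\omega_R$ does not depend on those qubits. For later $k=(t,v)$ we show by induction that $q_k\le q$, where $q=a(4N)^{t-i_0N}$. We choose $a$ so that $q\le\eta$ throughout the stated range.

Let $F$ be a function of the parents of $k$ at the vertices of some $S\ni v$. Put $R'=\{t-N,\dots,t\}\times S$. Conjugation by $\Lambda_{R\cup R'}$ changes each $\VV_l$ and $\VV_l^*$ in \eqref{dilation} by at most $q_l$. Together with \eqref{ratio}, this gives
\[
\|\Lambda_RF\Lambda_R^{-1}-F\|\le\|F\|_\infty\bigl(e^{a|R'|+2\sum_lq_l}-1\bigr)\le\|F\|_\infty\bigl(e^{3q|S|}-1\bigr)\le Cq2^{|S|}\|F\|_\infty .
\]
For the second inequality, note that at most $|S|$ of these parents have time $t$. At most $N|S|$ are earlier, and they have $q_l\le q/(4N)$.

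Summing over $S$ gives the claim for $\mu_{kj}$, and shows that $\theta_k$ changes by at most $C\eta q$. By \eqref{sigma}, $q_k\le e^{C\eta q}-1\le q$.
\end{proof}

\subsection{Computation of Derivatives}

Fix $\psi=F(\sigma)\Omega\in\HH_U$ and put $\psi_k=\Lambda_k\bb_k\psi$. A sign outside $U$ affects $F$ only through its children. The next lemma is the corresponding chain rule.

\begin{lemma}\label{chain}
Under the hypotheses of Lemma \ref{tilt}, let $j\notin U$ lie in a layer up to $i_0+2\ell$. Then
\[
\|\psi_j\|\le\Bigl\|\sum_k\mu_{kj}\psi_k\Bigr\|+C\sqrt\eta\,\RR,\qquad\text{where}\quad \RR=\sum_k4^{d_{kj}}m_{kj}\|\psi_k\|.
\]
\end{lemma}

\begin{proof}
If $s_j$ is constant then $\psi_j=0$, so suppose it is not. Sums over $k$ and $l$ run over the children of $j$. Write $\Lambda=\Lambda_j$ and $w_k=2^{d_{kj}}m_{kj}$. Consider the modified system with $\sigma_j=\tau$. Let $\mu_k(\tau)$ be its version of $\mu_{kj}$, and let $\chi(\tau)=F(\sigma(\tau))\Omega$.

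\emph{Step 1: the endpoints.} Let $P_\pm=(I\pm\sigma_j)/2$ in the original system. These projections commute with the modified operators. On the range of $P_\pm$, the original operators agree with the modified ones at $\tau=\pm1$. Hence $\psi=\sum_\pm P_\pm\chi(\pm1)$. Since $\nn_j\chi=0$, it follows that
\begin{equation}\label{ends}
\begin{gathered}
\bb_j\psi=\tfrac12\cos\theta_j\,\bigl(\chi(1)-\chi(-1)\bigr),\qquad \nn_k\psi=\sum_\pm P_\pm\nn_k\chi(\pm1),\\
\mu_{kj}\bb_k\psi=\sum_\pm P_\pm\mu_k(\pm1)\bb_k\chi(\pm1).
\end{gathered}
\end{equation}
By Lemma \ref{tilt}, $\Lambda P_\pm\Lambda^{-1}=(I\pm X_j)/2+O(\eta)$. So any vectors with $\nn_j\zeta_\pm=0$ satisfy
\begin{equation}\label{pyth}
\Bigl\|\Lambda\sum_\pm P_\pm\zeta_\pm\Bigr\|^2=\frac{1+O(\eta)}2\sum_\pm\|\Lambda\zeta_\pm\|^2 .
\end{equation}

\emph{Step 2: a differential equation.} Let $\mathcal A=\frac12\sum_k\mu_k(\tau)J_k$. We claim that $\frac d{d\tau}\sigma_i=-[\mathcal A,\sigma_i]$ for every node $i\ne j$. Suppose this holds before $i$. The dependence of \eqref{sigma} on the earlier operators then contributes the terms of $\mathcal A$ with $k<i$. Its direct dependence on $\tau$ contributes $\mu_i\sigma_iJ_i=-[\frac12\mu_iJ_i,\sigma_i]$, since $J_i$ anticommutes with $\sigma_i$. The terms with $k>i$ commute with $\sigma_i$. This proves the claim, and so $\chi'=-\mathcal A\chi+F\mathcal A\Omega$.

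The operator $\hat\sigma_k=(\sigma_k-\sin\theta_k)/\cos\theta_k=X_k-2\tan\theta_k\,\nn_k$ commutes with $F$, and $\hat\sigma_k\Omega=J_k\Omega$. Therefore
\begin{equation}\label{ode}
\chi'=\tfrac12\sum_k\mu_k(\hat\sigma_k-J_k)\chi=\sum_k\mu_k\,(X_k-\tan\theta_k)\,\nn_k\chi .
\end{equation}

The direct derivative of $\mu_k$ in $\tau$ is $O(\eta m_{kj})$ by Cauchy's estimate. So is $[\mathcal A,\mu_k]$, by Lemma \ref{commutator}. Hence $\mu_k(\tau)=\mu_k(0)+O(\eta m_{kj})$. Put $\mathcal B=\sum_k\mu_k(0)\bb_k$ and $\hat\chi=\Lambda\chi$. Conjugate the $k$th term of \eqref{ode} first by $\Lambda_k$ and then by $\Lambda\Lambda_k^{-1}$. By Lemma \ref{tilt} and \eqref{reroot},
\[
\hat\chi'=\mathcal B\hat\chi+\sum_kE_k(\tau)\nn_k\hat\chi,\qquad\|E_k(\tau)\|\le C\eta w_k .
\]
Let $R(\tau)=\sum_kw_k\|\nn_k\hat\chi(\tau)\|$. Then $\|\hat\chi'\|\le CR$, so $|R'|\le CR$ almost everywhere. Also $R(1)\le C\RR$ by \eqref{ends}, \eqref{pyth} and \eqref{reroot}. Thus $R(\tau)\le C\RR$ on $[-1,1]$. Let $\zeta(\tau)=e^{\tau\mathcal B}\mathcal B\hat\chi(0)$. Since $\|\mathcal B\|\le C$, we obtain
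\begin{equation}\label{zeta}
\|\zeta\|\le C\RR,\qquad\mathcal B\hat\chi=\zeta+O(\eta\RR),\qquad\hat\chi'=\zeta+O(\eta\RR).
\end{equation}

\emph{Step 3: convexity.} We have $[\mathcal B^*,\mathcal B]=\sum_{k,l}[\bb_k^*\mu_k(0),\mu_l(0)\bb_l]$. The terms with $k=l$ total $O(\sum_km_{kj}^2)=O(\eta^2)$. Each other term is $O(\eta m_{kj}m_{lj})$ by Lemma \ref{commutator}. Hence
\[
\frac{d^2}{d\tau^2}\|\zeta\|^2=\|(\mathcal B+\mathcal B^*)\zeta\|^2+\langle\zeta,[\mathcal B^*,\mathcal B]\zeta\rangle\ge-C\eta\RR^2 .
\]
So the average of $\|\zeta\|^2$ over $[-1,1]$ is at most $\frac12\sum_\pm\|\zeta(\pm1)\|^2+C\eta\RR^2$. By \eqref{ends}, \eqref{zeta} and the Cauchy--Schwarz inequality,
\[
\|\psi_j\|\le\frac{1+C\eta}2\int_{-1}^1\|\hat\chi'\|\,d\tau\le\Bigl(\frac12\sum_\pm\|\zeta(\pm1)\|^2\Bigr)^{1/2}+C\sqrt\eta\,\RR .
\]
As in Step 2, $\zeta(\pm1)=\Lambda\sum_k\mu_k(\pm1)\bb_k\chi(\pm1)+O(\eta\RR)$. By \eqref{ends} and \eqref{pyth}, the square root equals $\|\Lambda\sum_k\mu_{kj}\bb_k\psi\|+O(\eta\RR)$. By Lemma \ref{tilt} and \eqref{reroot}, this is $\|\sum_k\mu_{kj}\psi_k\|+O(\eta\RR)$.
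\end{proof}

The operators $\mu_{kj}$ are simultaneously diagonalizable, so Lemma \ref{jacobian} also bounds the block matrix that they form. For large $N$ we have $(\rho+C\sqrt\eta)^2\le\rho'$. Hence every set $\mathcal J$ of nodes covered by Lemma \ref{chain} satisfies
\begin{equation}\label{contract}
\sum_{j\in\mathcal J}\|\psi_j\|^2\le\rho'\sum_{k\text{ a child of a node of }\mathcal J}\|\psi_k\|^2 .
\end{equation}

\subsection{Bounding the Tails}

\begin{theorem}[Exponential Tails]\label{tails}
Let $a>0$ be as small as required above, with $2/a$ an integer. For every $U$ and every $\psi\in\HH_U$,
\[
\sum_Ae^{a^2\sz(A)/2}\,|\langle e_A,\psi\rangle|^2\le e^{a(\ell+1)\sz(U)}\|\psi\|^2 .
\]
\end{theorem}

\begin{proof}
We switch off the activities gradually, beginning with the earliest layers. Let $\Upsilon(x)$ equal $0$ for $x\le0$, equal $2x$ on $[0,\ell]$, equal $3\ell-x$ on $[\ell,2\ell]$, and equal $\ell$ for $x\ge2\ell$. For real $x$, give every node in layer $i$ the activity $\frac a{2\ell}\Upsilon(i-x)$. Let $\Psi(x)=\langle\psi,\omega_\emptyset\psi\rangle$.

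Let $\Sigma_i$ be the sum of $\|\psi_j\|^2$ over layer $i$, or zero if there is no such layer. We have $\partial\omega_\emptyset/\partial p_j=\nn_j\omega_{\{j\}}$. So, for an integer $i_0$ and $i_0<x<i_0+1$,
\begin{equation}\label{front}
\Psi'(x)=\frac a{2\ell}\Bigl(\sum_{i=i_0+\ell+1}^{i_0+2\ell}\Sigma_i-2\sum_{i=i_0+1}^{i_0+\ell}\Sigma_i\Bigr).
\end{equation}
Let $n_U$ be the number of nodes of $U$ in these $2\ell$ layers. For $j\in U$ we have $\omega_{\{j\}}\le\omega_\emptyset$, so $\|\psi_j\|^2\le\Psi$. For the other nodes we use \eqref{contract}. For every $i'$ with $i_0+\ell<i'\le i_0+2\ell$, this gives
\[
\sum_{i=i_0+1}^{i'-1}\Sigma_i\le\rho'\sum_{i=i_0+1}^{i'}\Sigma_i+n_U\Psi,\qquad\text{and hence}\qquad2\sum_{i=i_0+1}^{i_0+\ell}\Sigma_i\le\ell\,(\Sigma_{i'}+n_U\Psi).
\]
Averaging over $i'$ and substituting in \eqref{front} gives $\Psi'\ge-an_U\Psi/2$.

Each node of $U$ is counted for $2\ell$ values of $i_0$. For large $x$ all activities vanish and $\Psi=e^{a\sz(U)}\|\psi\|^2$. It follows that $\Psi(-2\ell)\le e^{a\ell|U|+a\sz(U)}\|\psi\|^2$, and $|U|\le\sz(U)$.

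At $x=-2\ell$ every activity equals $a/2$. Distribute the elements of $A$ independently and uniformly among $2/a$ classes, and let $A'$ be the first class. Subadditivity gives $\E\sz(A')\ge a\sz(A)/2$. Thus $\omega_\emptyset(A)\ge\E e^{a\sz(A')}\ge e^{a^2\sz(A)/2}$.
\end{proof}

Inequality \eqref{contract} also shows that the chain forgets its initial state.

\begin{lemma}\label{mixing}
Let $F$ be a function of the last layer. For every constant first layer,
\[
|\E F-\pi(F)|\le2nN\sqrt{nT}\,(\rho')^{(T/N-1)/2}\|F\|_\infty .
\]
\end{lemma}

\begin{proof}
Make one initial sign $s_j$ uniform and keep the others constant. Let $\psi=F(\sigma)\Omega$. By \eqref{law}, the two conditional expectations of $F$ given $s_j$ differ by $2|\langle\Omega,\bb_j\psi\rangle|$. Take $a=0$, so that \eqref{contract} applies to all nodes outside the last layer. Iterating it over initial segments of layers gives $\|\bb_j\psi\|^2\le(\rho')^{T/N-1}nT\|F\|_\infty^2$. Now change the $nN$ initial signs one at a time, and use that $\pi$ is stationary.
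\end{proof}

\section{The Approximation Algorithm}\label{algorithm}

Fix a cutoff $K$. Let $\Pi_k$ project onto the span of the $e_A$ with $\sz(\{l\in A:l\le k\})\le K$. Let $\Pi$ be this projection for the last node. Its rank is $e^{O(K)}$, and its basis can be listed by enumerating connected sets that contain $o$.

We construct self-adjoint contractions $\tilde\sigma_k$ which act on the qubits up to $k$. Let $F$ be a real function of signs before $k$. We define its \emph{compression} by \eqref{dilation}, with each $\frac12(I\pm\sigma_l)$ replaced by $\frac12\Pi_{k-1}(I\pm\tilde\sigma_l)\Pi_{k-1}$. The resulting maps $\tilde\VV_l$ are contractions, by the parallelogram law. The compression is self-adjoint and acts on the qubits before $k$.

\begin{algorithm}[ht]
\caption{ApproxMean}\label{alg}
\KwData{Interaction $G$, a function $F$ of the signs at the vertices of $S_0$, integers $T,K$}
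\KwResult{Estimate of $\pi(F)$}
Choose the root $o\in\{T\}\times S_0$, and set $\tilde\sigma_k=I$ in the first layer\;
\For{each later node $k=(t,v)$ in order}{
Let $\tilde\theta_k$ be the sum of the compressions of $\Theta_{v,S}(y^k)$ over $S\ni v$ with $|S|\le K$\;
Let $\tilde\sigma_k=\Pi_k(\cos\tilde\theta_k\,X_k+\sin\tilde\theta_k\,Z_k)\Pi_k$\;
}
Let $\tilde F$ be the compression, using $\Pi$, of $F$ as a function of the last layer\;
\Return{$\langle\Omega,\tilde F\Omega\rangle$}
\end{algorithm}

\begin{lemma}\label{mean}
Algorithm \ref{alg} estimates $\pi(F)$ to within $\varepsilon\|F\|_\infty$ for some $T=O(\log(2n/\varepsilon))$ and $K=O(|S_0|+T)$. It runs in time polynomial in the input size, $2^{|S_0|}$ and $1/\varepsilon$. The constants in this statement may depend on $N$.
\end{lemma}

\begin{proof}
We compare with the exact system started from signs $+1$. Fix $a$ as in Theorem \ref{tails}, so small that $b=a(\ell+1)/2$ satisfies $e^{b(N+1)}\le2$. Let $\nu=e^{-a^2K/4}$. For every $k$ and every $\psi\in\HH_U$, that theorem gives
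\begin{equation}\label{cut}
\|(I-\Pi_k)\psi\|\le\nu e^{b\sz(U)}\|\psi\| .
\end{equation}
Let $\epsilon_k$ be the least number such that $\|(\sigma_k-\tilde\sigma_k)\psi\|\le\epsilon_ke^{b\sz(U)}\|\psi\|$ for all $U\ni k$ and $\psi\in\HH_U$. Let $\bar\epsilon_t$ be the maximum of $\epsilon_k$ over times up to $t$. Then $\bar\epsilon_N=0$.

Let $F_1$ be a function of the signs in a set $U_1$, let $\tilde F_1$ be its compression, and let $\psi\in\HH_U$. Replace the factors in \eqref{dilation} one at a time, from left to right. At each replacement the factors on the left have product of norm at most $\|F_1\|_\infty$ or $1$, according to whether they include $\operatorname{diag}(F_1)$. The factors on the right are exact, so they produce a tuple of vectors in $\HH_{U\cup U_1}$. With \eqref{cut}, we get
\begin{equation}\label{hybrid}
\|(F_1-\tilde F_1)\psi\|\le2\|F_1\|_\infty\sum_{l\in U_1}(\epsilon_l+2\nu)\;e^{b\sz(U\cup U_1)}\|\psi\| .
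\end{equation}
This step does not need the approximate operators to commute.

Suppose $k=(t,v)\in U$. Adding the parents of $k$ at the vertices of $S\ni v$ multiplies $e^{b\sz(U)}$ by at most $2^{|S|}$. Sum \eqref{hybrid} over $S$ using \eqref{theta}. The omitted terms have total norm at most $C\eta2^{-K}\le C\eta\nu$. Therefore
\[
\|(\theta_k-\tilde\theta_k)\psi\|\le C\eta\,(\bar\epsilon_t+N\bar\epsilon_{t-1}+N\nu)\,e^{b\sz(U)}\|\psi\| .
\]
Duhamel's formula gives
\[
\|(e^{\pm i\theta_k}-e^{\pm i\tilde\theta_k})\psi\|\le\int_0^1\|(\theta_k-\tilde\theta_k)e^{\pm i\tau\theta_k}\psi\|\,d\tau .
\]
As in \eqref{theta}, $e^{\pm i\tau\theta_k}-1$ is a sum over $S\ni v$ of functions of the parents at $S$, bounded by $C\gamma^{|S|}$. So the integrand obeys the previous bound with a larger $C$. The two projections $\Pi_k$ add $2\nu$. We conclude that
\[
\bar\epsilon_t\le C\eta\,\bar\epsilon_t+C\sqrt N(\bar\epsilon_{t-1}+\nu).
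\]
Since $C\eta\le1/2$, this gives $\bar\epsilon_T\le N^T\nu$ for large $N$. By \eqref{law} and \eqref{hybrid}, the output differs from $\E F$ by at most $e^{O(T+|S_0|)}\nu\|F\|_\infty$, with a constant now depending on $N$. Choose $T$ by Lemma \ref{mixing}, and then choose $K$.

Each $\tilde\sigma_k$ is stored as a matrix of dimension $e^{O(K)}$ on the qubits up to $k$. Each compression is a sum of at most $2^{NK}$ products of such matrices. Finally, we round each $\tilde\sigma_k$ to a rational self-adjoint contraction within distance $\nu$. This requires accuracy $e^{-O(K)}$ in all evaluations, and adds only $\nu$ to the recursion.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{discrete}.}
For $\tau\in[0,1]$ the interaction $\tau G$ satisfies the same hypotheses. Let $\pi_\tau$ be its Gibbs law. Then
\[
\log\E e^{G(Y)}=\int_0^1\sum_S\pi_\tau(G_S)\,d\tau .
\]
By (G1), $|G_S(Y)|\le B(1+|S|\sqrt N)\gamma^{2|S|}$. For fixed $N$, the sets of size above $O(\log(2n/\varepsilon))$ therefore contribute at most $\varepsilon/10$. The integrand has derivative $\operatorname{Var}_{\pi_\tau}G=O(n^2)$, so a Riemann sum with $O(n^2/\varepsilon)$ points suffices. Polynomially many expectations remain, and Lemma \ref{mean} computes each of them to the required accuracy. \qed

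\section{From Discrete to Continuous}\label{continuous}

We now express $\II$ exactly in the form required by Theorem \ref{discrete}. The construction uses a large integer $M$. In this section, constants and the word ``bounded'' refer to $r,\Delta,L$ only, and not to $M$. Running times may depend on $M$. An interaction $W$ has \emph{order} $p>0$ if there are constants $C,c>0$ such that, for all large $M$,
\[
\|W_S\|_\infty\le CM^{-\max(p,\,c|S|)}\quad\text{for every }S.
\]

\subsection{Two Tools}

\begin{lemma}\label{cluster}
Let $(\xi_v)_{v\in V}$ be independent. Let $F_j$ be complex functions of $\xi_{S_j}$, where each $S$ occurs as $S_j$ at most $A^{|S|}$ times, $A\ge1$. Suppose that every set $\Gamma$ of indices satisfies
\[
\E\prod_{j\in\Gamma}|F_j-1|\le\prod_{j\in\Gamma}\nu^{|S_j|}.
\]
For $V'\subset V$ let $Z(V')=\E\prod_{S_j\subset V'}F_j$. There is $C_1=C_1(A,D)$ such that, if $C_1\nu\le\gamma$, then
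\[
\log Z(V')=\sum_{S\subset V'}\LL_S,\qquad|\LL_S|\le(C_1\nu)^{|S|},\qquad\LL_S=\sum_{V'\subset S}(-1)^{|S\setminus V'|}\log Z(V').
\]
In particular $|\log Z(V')|\le|V'|$. The $\LL_S$ are real if the $F_j$ are real. They are holomorphic in any parameters on which the $F_j$ depend boundedly and holomorphically, in a region where the hypothesis holds.
\end{lemma}

\begin{proof}
Expand $\prod(1+(F_j-1))$ and group the factors with overlapping supports. This writes $Z(V')$ as a sum, over families of disjoint connected sets, of products of weights $w(S)$. With $\nu_1=1/(2eDA)$ we have $\sum_{S_j\ni v}\nu_1^{|S_j|}\le1$. Hence $|w(S)|\le(e\nu/\nu_1)^{|S|}$.

We use the theorem of Koteck\'y and Preiss \cite{KP} in the following form. Suppose $b\ge0$ and $\sum_{S\ni v}|w(S)|e^{(1+b)|S|}\le1$ for all $v$. Then the cluster expansion of $\log Z(V')$ converges absolutely, and the clusters which cover $v$ and have total size at least $s$ contribute at most $e^{-bs}$ in absolute value. This applies with $e^{-b}=C_1\nu$ and $C_1=2e^3D/\nu_1$. Let $\LL_S$ collect the clusters with union $S$. The last formula is M\"obius inversion.
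\end{proof}

A full grid would take quasi-polynomial time to evaluate a term of logarithmic size. A sparse grid avoids this.

\begin{lemma}\label{grid}
Let the $x_v$ be independent, each with law $\lambda_v$ conditioned on an interval of positive mass with rational endpoints. For a set $\Gamma$ of $k$ edges, $\E\prod_{e\in\Gamma}\Phi_e(x_e)1(g_e(x_e)\le1)$ can be computed to within $\varepsilon$ in time polynomial in the input size, $2^k$ and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Write $x_v$ as a nondecreasing function of a uniform $\xi_v\in[0,1)$. Let $F_e(\xi)$ be the factor of $e$. It is the product of the bounded monotone functions $F_e\exp(-L\sum_{v\in e}x_v)$ and $\exp(L\sum_{v\in e}x_v)$. Let $F_e^i$ be its value when every $\xi_v$ is cut to $i$ binary digits. Summing oscillations along diagonal chains of cells gives $\E|F_e-F_e^i|\le C2^{-i}$.

Expand $F_e=\sum_{i\ge0}(F_e^i-F_e^{i-1})$, where $F_e^{-1}=0$. The edges can be colored with $D$ colors so that edges of one color are disjoint. Use independence within the color that has the largest sum of indices. This bounds the term with indices $(i_e)$ by $C^k2^{-\sum i_e/D}$. The terms with $\sum i_e>J$ therefore total at most $C^k(1-2^{-1/(2D)})^{-k}2^{-J/(2D)}$. Take $J=O(k+\log(1/\varepsilon))$. At most $2^{J+k}$ terms remain, and each is an average over at most $rJ$ binary digits.
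\end{proof}

\subsection{Removing the Constraints}

We first gain strong convexity by a change of variables. Take an integer $m\ge4(\Delta L+1)$ and let
\[
\phi(w)=c_0\Bigl(w+\frac{(1+w)^{-m}-1}{2m}\Bigr),
\]
where $c_0\in[1,2]$ is chosen so that $\phi(1)=1$. On $[0,1]$ we have $\frac12\le\phi'\le2$, $\phi''\ge\kappa:=2^{-m-2}$, and $-\phi'''\ge m\phi''/2$. Hence $(-\log\phi')''\ge(\Delta L+1)\phi''$.

Apply $\phi$ to every coordinate. The function $-\log f(x)+\Delta L\sum_vx_v$ is convex and nondecreasing, so its composition with $\phi$ is convex. It follows that
\[
H_0(w)=-\log f(\phi(w))-\sum_v\log\phi'(w_v)
\]
is $\kappa$-strongly convex. The functions $\bar g_e=g_e\circ\phi$ satisfy (A2) with constant $2L$. Define
\[
H_M=H_0+M\sum_e(\bar g_e-1)_+,\qquad\delta=M^{-22},\qquad\D=\{0,\delta,\dots,1-\delta\}^V,\qquad t_*=\delta^{-2}.
\]
Let $[w]$ denote $w$ rounded down to $\D$. Consider the conditional law of a bounded block under $e^{-H_M}$, given lattice values elsewhere. Its lattice version is within $O(M\delta)$, in total variation, of its continuous version rounded down.

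\begin{proposition}\label{soft}
There is a constant $p_0\in(0,1]$ and an effective interaction $W$ of order $p_0$ such that $\II=\delta^n\sum_{z\in\D}e^{-H_M(z)+W(z)}$.
\end{proposition}

\begin{proof}
The cells $[\phi(z_v),\phi(z_v+\delta))$, with the last one closed, partition $[0,1]$. Given $z$, draw each $x_v$ from $\lambda_v$ conditioned on its cell. Let $F_v$ be the mass of this cell divided by $\delta\phi'(z_v)$. By (A3), $F_v=1+O(\delta)$. Let
\[
F_e=\frac{\Phi_e(x_e)}{\Phi_e(\phi(z_e))}\,1(g_e(x_e)\le1).
\]
If $F_e\ne0$, then $\bar g_e(z)\le1$ and the penalty of $e$ vanishes. Therefore
\begin{equation}\label{cells}
\II=\delta^n\sum_{z\in\D}e^{-H_M(z)}\,\E\prod_vF_v\prod_eF_e .
\end{equation}
We always have $|F_e-1|\le1$. If the slack $1-\bar g_e(z)$ is at least $1/M$, then $F_e=1+O(\delta)$.

Color the edges with a bounded number $q$ of colors, so that edges of one color are at distance at least $2$. For each color in turn, resample all of its edges from their conditional laws under $e^{-H_M}$ on $\D$. This sweep preserves $e^{-H_M}$. So \eqref{cells} remains true if the factors are evaluated after a sweep started at $z$. We show that, for every $z$, a given slack is then unlikely to be small.

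Suppose a block $Q$ is resampled, and that $e$ would have slack at least $s'$ if $z_Q$ were $0$. We claim that for $1/M\le s\le s'/2$, the new slack of $e$ is less than $s$ with probability at most $Cs/s'$. Rounding down does not decrease the slack, so it is enough to consider the continuous law.

Consider a ray from $0$ in $[0,1]^Q$ on which the slack equals $s$ at radius $\tau_*$. Other rays do not contribute. Along the ray $H_0$ varies by $O(1)$, and all penalties are nondecreasing. The penalty of $e$ is zero before $\tau_*$. By convexity it is at least $M(\tau s'/2-s)_+$ at radius $(1+\tau)\tau_*$. In polar coordinates, the mass beyond $\tau_*$ divided by the mass before $\tau_*$ is thus at most
\[
C\int_0^\infty(1+\tau)^{r-1}e^{-M(\tau s'/2-s)_+}\,d\tau\le Cs/s'.
\]
This proves the claim.

Let $s_i=M^{-i/q}$. At the color $i$ of $e$, apply the claim with $s'=1$ and $s=s_i$. At each later color $i$ at most one block meets $e$, and we apply it with $s'=s_{i-1}$ and $s=s_i$. The final slack is at least $1/M$, except with probability $O(M^{-1/q})$. Hence $\E|F_e-1|=O(M^{-1/q})$.

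Attach the independent randomness of each update, and of each $x_v$, to one of the vertices involved. Every factor then depends on $z$ and on this randomness only within a ball of bounded radius. Any family of factors contains a constant fraction whose balls are disjoint. So Lemma \ref{cluster} applies with $\nu=M^{-c}$, and we set $W_S=\LL_S$.

To compute $Z(V')$, enumerate the $\delta^{-O(|V'|)}$ outcomes of the relevant updates and apply Lemma \ref{grid}. Since $Z(V')\ge e^{-|V'|}$, the M\"obius formula shows that $W$ is effective.
\end{proof}

\subsection{Shrinking the Remainder}

The interaction $W$ is small, but not small enough compared with the steepness $M$ of the penalties. We move its smooth part into the convex function and average out the rest.

\begin{proposition}\label{shrink}
We have $\II=\delta^n\sum_{z\in\D}e^{-H(z)+W(z)}$, where $H$ and $W$ are effective and $W$ has order $18$. The function $H$ is $\kappa/2$-strongly convex on $[0,1]^V$. It is a sum of $O(M)$-Lipschitz terms $H_S$ on sets of bounded size.
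\end{proposition}

\begin{proof}
We maintain the identity with $H=H_M-P$. Here $P$ is a sum of terms on sets of bounded size, each of size $O(M^{-p_0})$ and with first and second derivatives $O(M^{-p_0/3})$. We start from Proposition \ref{soft}, with $P=0$. One round will raise the order of $W$ from $p\ge p_0$ to $p'=p+p_0/3$. A bounded number of rounds reaches order $18$, and then $\|\nabla^2P\|\le\kappa/2$ for large $M$.

\emph{Smoothing.} The terms with $c|S|\ge p'$ already have order $p'$. The other terms have bounded size. Extend each of these to $\R^S$, as $W_S([w])$ on the cube and zero outside. Let $\varphi$ be a fixed even, compactly supported, piecewise polynomial $C^2$ probability density on $\R^S$, rescaled to width $s=M^{-p_0/3}$. Add $W_S*\varphi$ to $P$. Its first two derivatives are $O(s^{-2}M^{-p})$, as required. This leaves the residual $\Xi_S=W_S-W_S*\varphi$ in $W$.

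Let $Q_S$ consist of $S$ and its neighbors. Let $\E_{Q_S}$ denote resampling of this block under the updated weight $e^{-H}$ on $\D$. We claim that
\begin{equation}\label{residual}
\|\E_{Q_S}\Xi_S\|_\infty=O(M^{-p'}).
\end{equation}
Let $\varrho$ be the density of $w_S$ under the continuous conditional law of $Q_S$ for $e^{-H_M}$. The penalties are nondecreasing, so $\varrho(w)\exp(-C\sum_vw_v)$ is nonincreasing in every coordinate.

Let $w_S\in[0,1/(4L)]^S$, and let $w'$ denote the coordinates in $Q_S\setminus S$. An edge that meets $S$ lies in $Q_S$, so
\[
\bar g_e(w_S,w'/2)\le\tfrac12+\tfrac12\bar g_e(0,w')\le\max(1,\bar g_e(0,w')).
\]
The other penalties also do not increase when $w'$ is halved. Integrating over $w'$ gives $\varrho(w_S)\ge\varrho(0)/C$ on this small cube. Hence $\varrho$ is bounded.

It follows that $\varrho$, extended by zero, has bounded variation on every line parallel to an axis. So $\|\varrho-\varrho*\varphi\|_1=O(s)$, and $|\int\Xi_S\varrho|=O(sM^{-p})$. Passing to the lattice and including $P$ changes this integral by $O(M\delta+\delta/s+M^{-p_0})M^{-p}$. This proves \eqref{residual}.

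\emph{Averaging.} Color the residuals with a bounded number of colors, so that the blocks of one color are disjoint and no term of $H$ meets two of them. Treat the colors in turn. Write the current interaction as $W'+\Xi$, where $\Xi$ is the sum of the residuals of the current color. Let $\E_Q$ resample all of their blocks. Then
\[
\sum_ze^{-H}e^{W'+\Xi}=\sum_ze^{-H}e^{W'+\Xi'},\qquad\text{where}\quad\Xi'=\log\E_Qe^{W'+\Xi}-\log\E_Qe^{W'}.
\]
Indeed, $\Xi'$ does not depend on the blocks, so both sides equal $\sum_ze^{-H}\E_Qe^{W'+\Xi}$.

The blocks are independent under $\E_Q$. Apply Lemma \ref{cluster} to both logarithms, with one factor for each term of $W'$ and $\Xi$. We enlarge each support by the blocks that it meets, and by the supports of the terms of $H$ meeting those blocks. This multiplies its size by a bounded factor. The lemma expresses $\Xi'$ as an interaction with $\|\Xi'_S\|_\infty\le2M^{-c'|S|}$, for a constant $c'>0$. It is effective, since each $Z(V')$ is a sum of at most $\delta^{-|V'|}$ terms.

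If $c'|S|<p'$, then $S$ has bounded size. Expand the logarithms in the M\"obius formula to first order. The contributions of $W'$ cancel, those of $\Xi$ are $O(M^{-p'})$ by \eqref{residual}, and the error is $O(M^{-2p})$. Since $2p\ge p'$, the interaction $\Xi'$ has order $p'$.

Neither $H$ nor the residuals of the later colors have changed, so \eqref{residual} still holds for them. After the last color the whole interaction has order $p'$.
\end{proof}

\subsection{Introducing the Signs}

Let $h=M^{-4}$ and $N\ge M^{26}$. With $H$ and $W$ from Proposition \ref{shrink}, define
\begin{equation}\label{Gdef}
G(y)=\log\sum_{z\in\D}e^{-H(z)+W(z)}\prod_v\frac{e^{y_vz_v/\sqrt h}}{\cosh^N(z_v/\sqrt{hN})}.
\end{equation}
At $y=Y$ the fractions are independent and have mean one. Therefore
\begin{equation}\label{exact}
\II=\delta^n\,\E e^{G(Y)}.
\end{equation}

\begin{proposition}\label{verify}
For large $M$, the function $G$ is an effective interaction satisfying (G1) and (G2). The parameters $B,\alpha,\rho$ depend on $M$ but not on $N$.
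\end{proposition}

\begin{proof}
For $V'\subset V$, let $G^{V'}$ be given by \eqref{Gdef} using only the vertices of $V'$ and the terms supported in $V'$. Let $G_S=\sum_{V'\subset S}(-1)^{|S\setminus V'|}G^{V'}$. The same expression vanishes for disconnected sets, so $G=\sum_SG_S$. These are finite sums, so $G$ is effective for fixed $N$.

Define the following interaction on the cube:
\[
\widetilde W(w)=W([w])+H(w)-H([w])+\sum_v\Bigl(\frac{w_v^2}{2h}-N\log\cosh\frac{[w_v]}{\sqrt{hN}}\Bigr).
\]
Its new terms are $O(M\delta+\delta/h+1/(h^2N))$, so it has order $18$. Let
\[
\mathcal Z(b,\zeta)=\int_{[0,1]^V}\exp\Bigl(-H(w)-\frac{\|w\|_2^2}{2h}+b\cdot w+\zeta\widetilde W(w)\Bigr)dw .
\]
Integrating over each cell of the lattice shows that
\begin{equation}\label{GZ}
G(\sqrt h\,b)=\log\mathcal Z(b,1)-\sum_v\log\int_0^\delta e^{b_vx}dx .
\end{equation}
The same identity holds for every $G^{V'}$.

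Fix $b^0\in\R^V$. Consider the product law on the cube proportional to $\exp(-\|w\|_2^2/(2h)+b^0\cdot w)$, and let $w^*$ be its mode. Each $|w_v-w_v^*|$ is stochastically dominated by $\sqrt h$ times the absolute value of a standard normal variable. Up to a positive factor independent of $b$ and $\zeta$, $\mathcal Z$ is the expectation of the product of the factors
\[
e^{H_S(w^*)-H_S(w)},\qquad e^{\zeta\widetilde W_S(w)},\qquad e^{(b_v-b_v^0)w_v}.
\]
Let $\nu=\gamma^2/C_1(3,D)$. Allow complex parameters with $|b_v-b_v^0|\le\nu/2$ and $|\zeta|\le M^9$. For large $M$, a factor of the last two kinds with support $S$ is within $\nu^{|S|}$ of $1$. A factor of the first kind differs from $1$ by $O(M\sqrt h)=O(1/M)$ in every fixed $L^q$ norm. Split the factors of the first kind into a bounded number of classes with disjoint supports. H\"older's inequality then verifies the hypothesis of Lemma \ref{cluster}. Thus, in this region,
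\[
\log\mathcal Z(b,\zeta)=\text{const}+\sum_S\LL_S(b,\zeta),\qquad|\LL_S|\le\gamma^{2|S|}.
\]

By \eqref{GZ} and M\"obius inversion, $G_S(\sqrt h\,b)$ differs from $\LL_S(b,1)$ by a constant, and for $S=\{v\}$ also by $\log\int_0^\delta e^{b_vx}dx$. The last function has bounded derivative for $|\operatorname{Im}b_v|\le1$. Since $b^0$ is arbitrary, Cauchy's estimate gives the derivative bound in (G1), with $\alpha=\nu\sqrt h/4$. At $b^0=0$ the constant is bounded in terms of $M$, and it vanishes unless $S$ has bounded size. This gives the bound on $G_S(0)$.

For (G2), the Schwarz lemma gives $|\LL_S(b,1)-\LL_S(b,0)|\le2M^{-9}\gamma^{2|S|}$. By Cauchy's estimate, the Hessians of $\log\mathcal Z(\cdot,1)$ and $\log\mathcal Z(\cdot,0)$ at $b^0$ differ by $O(M^{-9})$ in norm. The second Hessian is the covariance matrix of a density on the cube whose negative logarithm is $(1/h+\kappa/2)$-strongly convex. By the Brascamp--Lieb inequality \cite{BL}, it is at most $(1/h+\kappa/2)^{-1}I$. Both $G$ and the functions subtracted in \eqref{GZ} are convex. Hence
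\[
0\preceq\nabla^2G\preceq\Bigl(\frac1{1+\kappa M^{-4}/2}+O(M^{-5})\Bigr)I ,
\]
and the coefficient is less than $1$ for large $M$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
Fix $M=M(r,\Delta,L)$ large enough for Propositions \ref{soft}, \ref{shrink} and \ref{verify}. This determines $t_*$ and the parameters $B,\alpha,\rho$. Then fix $N\ge\max(M^{26},N_0(D,B,\alpha,\rho))$. Theorem \ref{discrete} approximates $\E e^{G(Y)}$ to relative error $\varepsilon$ in polynomial time. By \eqref{exact}, multiplying by $\delta^n$ gives the required estimate of $\II$. \qed

\end{document}
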